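# Optimal Localization of Spurious Links in Bounded-Degree Networks with Corrupt Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interactions in a networked system are commonly summarized by a graph inferred from measurements at the nodes. Corrupt measurements add spurious links to this graph. Earlier work confines them to the neighborhood of the corrupt nodes, which says nothing about a connected network in which every node is corrupt. We determine how well spurious links can be localized, in the worst case, by any method that misses no true link. The method is given exact statistics and a bound $d$ on the degree, but not the number, location or severity of the corruptions. For linear time-invariant (LTI) systems with positive definite spectrum, we take the graph to be the support of the inverse spectrum. If the streams are corrupted independently and none is erased completely, spurious links can be confined to $2d-1$ hops, and a Gaussian example shows that no method does better. For strictly positive finite-alphabet Markov random fields observed through independent channels of full column rank, the exact answer is $\lfloor(4d+1)/3\rfloor$ hops. The two limits differ for every $d\ge3$.

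## I. Introduction

In power systems, neuroscience and finance, the structure of a network must often be learned by passive observation. The records suffer from noise, timing errors and lost packets, and a method designed for clean data then reports links that do not exist.

A false link between nearby agents leaves the large-scale shape of the network intact. A false link between distant agents suggests a shortcut and can change that shape entirely. It is therefore important to know how short the false links can be kept when no sensor can be trusted.

### A. Related Work

For clean data, the support of the inverse power spectrum is the standard undirected graph of a multivariate time series [3]. For a network of LTI systems it is contained in the moral graph, with equality unless terms cancel [2].

Subramanian, Lamperski and Salapaka [1] show that corruption can only add a link between nodes joined by a path whose intermediate nodes are all corrupt. They find the same pattern in Markov random fields. With $n$ corrupt nodes, such a link can span $n+1$ hops. They do not determine how much of this is unavoidable.

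Spurious links can be removed from bidirectional radial networks whose corrupt nodes are far from each other and from the leaves [4]. When all nodes may be noisy, nondegenerate tree models are identifiable up to exchanging leaves with their neighbors. This is proved for Gaussian models in [5], Ising models in [6], and more general discrete and linear models in [7].

For Gaussian graphs with cycles, Zahin et al. [8] recover the decomposition into biconnected blocks up to leaf exchanges. Their equivalence class leaves the links inside a block free, so it does not localize the links of a grid. Bresler, Mossel and Sly [9] recover nondegenerate bounded-degree Markov random fields when the noise is sufficiently small.

### B. Our Contribution

We call the least number of hops to which spurious links can be confined, without missing a true link, the *localization radius*. We compute it exactly for two classes of networks of degree at most $d$, specified in Definitions 3 and 5.

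| Class | Radius | $d=2$ | $d=3$ | $d=4$ | $d=6$ |
|---|---|---|---|---|---|
| LTI, no stream erased | $2d-1$ | 3 | 5 | 7 | 11 |
| Positive finite-alphabet fields, full-rank channels | $\lfloor(4d+1)/3\rfloor$ | 3 | 4 | 5 | 8 |

The lower bounds come from explicit pairs of networks whose corrupt data have the same probability law. The matching upper bounds hold for every network size and need no genericity, girth or small-noise assumption.

For the narrower class of acyclic LTI networks whose graph equals the moral graph, we show that the radius lies between the two values in the table. We do not determine it exactly.

The proofs adapt several classical ideas. Lemma 2 is a graph version of the constancy of the Wronskian. The LTI example starts from the fact that the adjacency matrix of a path with an even number of nodes has an inverse supported on a half graph (see [10] for inverses of trees). Inverting channels algebraically is standard for latent trees [11]. The last step of Lemma 3 adapts the determinant argument showing that $UV=cVU$, for invertible matrices, forces $c$ to be a root of unity [13].

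### C. Paper Organization

Section II gives background and defines the radius. Section III describes the LTI corruption model. Sections IV and V treat LTI systems and Markov random fields. Section VI returns to moral graphs, and Section VII concludes.

### D. Notation

$V$ is a finite set of nodes, and $i-j$ is an undirected link.

$b_i$ is the canonical basis vector of node $i$, and $f(i)$ is entry $i$ of a vector $f$.

$M^*$ is the conjugate transpose, and $M\succ0$ means that $M$ is positive definite.

$M_S$ is the principal submatrix indexed by $S$.

## II. Background on Network Identification

### A. Graph Theoretic Preliminaries

The set $\mathcal N_G(i)$ consists of $i$ and its neighbors in an undirected graph $G$. The number of links on a shortest path from $i$ to $j$ is $\operatorname{dist}_G(i,j)$, which is infinite if there is no path. The *degree* of $G$ is the largest number of neighbors of a node. The *graph of a Hermitian matrix* has a link for each nonzero off-diagonal entry. The *moral graph* of a directed graph joins each node to its parents and joins parents with a common child.

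### B. LTI Networks

**Definition 1 (LTI Network).** An LTI network is a wide-sense stationary process $y=(y_i)_{i\in V}$ whose spectrum $\Phi_{yy}(z)$ is continuous and positive definite on the unit circle. Its graph $G$ contains $i-j$ if $(\Phi_{yy}^{-1})_{ij}$ is not identically zero.

The main example is a dynamic influence model (DIM), $y=\mathcal G(z)y+e$, with independent noises $e_i$. Here

$$\Phi_{yy}^{-1}=(I-\mathcal G)^*\Phi_{ee}^{-1}(I-\mathcal G),$$

so $G$ is contained in the moral graph $G^M$ of the DIM. Another example is a sequence of independent copies of a nondegenerate Gaussian vector, for which $G$ is the usual conditional independence graph.

### C. The Localization Radius

A *model* is a network together with a corruption of its nodes. Its *data* are the exact statistics of the corrupt measurements. Two models on the same nodes are *indistinguishable* if they have the same data. A *method* is any map from data to graphs.

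**Definition 2 (Localization Radius).** A method has radius $r$ on a class $\mathcal M$ if, for every model in $\mathcal M$, its output $\hat G$ contains the true graph $G$, and every link $i-j$ of $\hat G$ satisfies $\operatorname{dist}_G(i,j)\le r$. The least radius of any method is denoted by $r(\mathcal M)$.

**Lemma 1.** *The radius $r(\mathcal M)$ is the supremum of $\operatorname{dist}_G(i,j)$ over all indistinguishable pairs in $\mathcal M$, with graphs $G$ and $G'$, and all links $i-j$ of $G'$.*

*Proof.* A method gives one output for both models, and that output must contain $G'$. Hence its radius is at least the supremum. The method that returns the union of the graphs of all models consistent with the data attains the supremum. ∎

**Remark 1.** Allowing missed links does not improve the estimation of distances. Suppose numbers $\hat\delta(i,j)$ computed from the data always satisfy $\hat\delta\le\operatorname{dist}_G\le\kappa\hat\delta$. For a link of $G'$ as above, $\hat\delta(i,j)\le1$, so $\kappa\ge r(\mathcal M)$. An optimal method attains $\kappa=r(\mathcal M)$ with $\hat\delta=\operatorname{dist}_{\hat G}$. Thus the radius is also the best factor within which hop distances are identifiable.

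## III. Uncertainty Description

In [1], each stream $y_i$ passes through its own random state space system to produce the measurement $u_i$. Under the stability and independence assumptions made there,

$$\Phi_{uu}=H\Phi_{yy}H^*+\Theta, \tag{1}$$

where $H=\operatorname{diag}(H_i)$ is stable and rational and $\Theta=\operatorname{diag}(\theta_i)$ is nonnegative on the unit circle. We take (1) as the corruption model.

**Definition 3 (The Class $\mathcal L_d$).** A model in $\mathcal L_d$ is an LTI network whose graph has degree at most $d$, together with a corruption (1) in which no $H_i$ is identically zero. Its data are $\Phi_{uu}$.

This includes measurement noise of any strength, bounded random delays, and packet drops with any positive delivery probability, at any number of nodes. It excludes complete replacement of a stream. Some such exclusion is needed, since for $H=0$ the data do not depend on the network.

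## IV. Localizing Spurious Links for LTI Systems

### A. Example: A Chain with Four Nodes

We begin with the leaf exchange of [5]. Let $e_1,\dots,e_4,n_2,n_3$ be independent white Gaussian sequences, and set

$$y_2=e_2,\qquad y_1=y_2+e_1,\qquad y_3=y_2+e_3,\qquad y_4=y_3+e_4.$$

The graph is $1-2-3-4$. With measurement noise at nodes 2 and 3, we observe

$$u=(y_2+e_1,\ y_2+n_2,\ y_3+n_3,\ y_3+e_4).$$

The same $u$ results from the network $y'=(y_2,\ y_2+n_2,\ y_3+n_3,\ y_3)$ with measurement noise at nodes 1 and 4. Its graph is $2-1-4-3$. A method that misses no link must therefore report $1-4$, and so $r(\mathcal L_2)\ge3$.

### B. Confining the Spurious Links

The following test looks for noise levels whose removal makes two columns of the inverse spectrum sparse.

**Definition 4 (Local Test).** Distinct nodes $i,j$ *pass the test* for a Hermitian matrix $\Phi$ if there are a set $S\supseteq\{i,j\}$ of at most $2d$ nodes, a real diagonal matrix $D$, and vectors $f_i,f_j$ supported in $S$ such that

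$$(\Phi-D)f_i=b_i,\qquad(\Phi-D)f_j=b_j,\qquad f_j(i)\ne0. \tag{2}$$

The trial levels $D$ may be far from the true ones. The next lemma shows that even wrong levels cannot create a long link.

**Lemma 2.** *Let $\Phi=K^{-1}+\Theta$, where $K$ is Hermitian and invertible and $\Theta$ is real and diagonal. If $i,j$ pass the test with the set $S$, then the graph of $K$ contains a path from $i$ to $j$ inside $S$.*

*Proof.* Put $E=D-\Theta$ and $w_k=b_k+Ef_k$ for $k\in\{i,j\}$. These vectors are supported in $S$, and (2) gives $f_k=Kw_k$.

Suppose there is no such path. Let $\Pi$ be the coordinate projection onto the component of $i$ in the subgraph induced by $S$. Then $\Pi b_i=b_i$ and $\Pi b_j=0$. No entry of $K$ joins this component to the rest of $S$, so

$$w_i^*\Pi Kw_j=w_i^*K\Pi w_j.$$

The left side is $w_i^*\Pi f_j=f_j(i)+f_i^*E\Pi f_j$. The right side is $f_i^*\Pi w_j=f_i^*\Pi Ef_j$. Since $E$ and $\Pi$ commute, $f_j(i)=0$. This contradicts (2). ∎

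**Theorem 1.** *Let $\hat G$ contain $i-j$ whenever $i,j$ pass the test for $\Phi_{uu}(z)$ at infinitely many points $z$ of the unit circle. This method has radius $2d-1$ on $\mathcal L_d$.*

*Proof.* At all but finitely many $z$, the matrix $H(z)$ is invertible. At these points $K=(H\Phi_{yy}H^*)^{-1}$ has the same zero pattern as $\Phi_{yy}^{-1}$, and $\Phi_{uu}=K^{-1}+\Theta$.

Let $i-j$ be a link of $G$. By continuity, $K_{ij}(z)\ne0$ at infinitely many of these points. There (2) holds with $D=\Theta$, $f_k=Kb_k$ and $S=\mathcal N_G(i)\cup\mathcal N_G(j)$. Both neighborhoods contain $i$ and $j$, so $|S|\le2d$. Hence $G\subseteq\hat G$.

Conversely, a link of $\hat G$ passes the test at some point where $H$ is invertible. By Lemma 2, its ends are joined in $G$ by a path with at most $2d$ nodes. ∎

### C. A Matching Lower Bound

We will construct a matrix whose graph is long, while the graph of its inverse joins the two ends and has degree only $d$. A weighted path with zero diagonal already has this property. Additional nodes supply the definiteness needed to turn both graphs into networks, without creating a shortcut or exceeding degree $d$.

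**Theorem 2.** *For every $d\ge2$ there are two white Gaussian networks on $4d-4$ nodes, with graphs $G$ and $G'$ of degree at most $d$, such that:*

1. *after suitable independent white Gaussian measurement noises are added, the two processes have the same law;*
2. *some link of $G'$ joins nodes at distance $2d-1$ in $G$.*

*Consequently, $r(\mathcal L_d)=2d-1$ for every $d\ge1$.*

*Proof.* Take main nodes $1,\dots,2d$ and side nodes $\tilde k$ for $3\le k\le2d-2$. We say that $k$ and $\tilde k$ have *level* $k$. Let $s_k$ be the sum of the basis vectors of the nodes of level $k$.

First we define a symmetric block diagonal matrix $A_0$. On each of the ordered pairs $(1,2)$ and $(2d,2d-1)$, its block and the inverse block are

$$\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad\begin{bmatrix}1&1\\1&0\end{bmatrix}. \tag{3}$$

For $2\le g\le d-1$, on $(2g-1,\,2g,\,\widetilde{2g-1},\,\widetilde{2g})$, they are

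$$\begin{bmatrix}0&1&0&1\\1&0&1&0\\0&1&-\frac23&-\frac13\\1&0&-\frac13&-\frac23\end{bmatrix},\qquad
\begin{bmatrix}\frac12&0&-\frac12&1\\0&\frac12&1&-\frac12\\-\frac12&1&\frac12&-1\\1&-\frac12&-1&\frac12\end{bmatrix}. \tag{4}$$

Reading off columns gives

$$A_0b_{2g-1}=s_{2g}\quad(g<d),\qquad A_0b_{2g}=s_{2g-1}\quad(g>1). \tag{5}$$

For $\epsilon>0$, define

$$W=\sum_{g=1}^{d-1}s_{2g}s_{2g+1}^T,\qquad C=\sum_{1\le g<h\le d}\epsilon^{h-g}b_{2g-1}b_{2h}^T,\qquad A=A_0-\epsilon(W+W^T).$$

By (5),

$$A_0C=\sum_{g<h}\epsilon^{h-g}s_{2g}b_{2h}^T=\epsilon WA_0^{-1}+\epsilon WC,$$

$$A_0C^T=\sum_{g<h}\epsilon^{h-g}s_{2h-1}b_{2g-1}^T=\epsilon W^TA_0^{-1}+\epsilon W^TC^T.$$

In each line, the last two terms collect the summands with $h=g+1$ and $h>g+1$, respectively. Also $WC^T=W^TC=0$, because these products pair even levels with odd levels. Expanding $A(A_0^{-1}+C+C^T)$ now gives the identity matrix, so

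$$A^{-1}=A_0^{-1}+C+C^T. \tag{6}$$

Let $G$ be the graph of $A$. It joins two nodes exactly when their levels are consecutive, so $\operatorname{dist}_G(1,2d)=2d-1$. Its degree is 2 for $d=2$, 3 for $d=3$, and 4 for $d\ge4$.

Let $G'$ be the graph of $A^{-1}$. It contains $1-2d$, whose entry is $\epsilon^{d-1}$. By (3), (4) and (6), the numbers of neighbors in $G'$ are as follows.

| Node | Within its block | From $C+C^T$ |
|---|---|---|
| $1$ or $2d$ | 1 | $d-1$ |
| $2$ or $2d-1$ | 1 | 0 |
| $2g-1$, for $2\le g\le d-1$ | 2 | $d-g$ |
| $2g$, for $2\le g\le d-1$ | 2 | $g-1$ |
| a side node (only if $d\ge3$) | 3 | 0 |

Thus $G'$ has degree $d$.

Next we realize both graphs as networks. Let $V_-$ consist of $2$, $2d-1$ and the side nodes, and let $V_+$ be its complement. The blocks (3) and (4) show that $-(A_0)_{V_-}\succ0$ and $(A_0^{-1})_{V_+}\succ0$. Fix $\epsilon>0$ small enough that

$$-A_{V_-}\succ0,\qquad(A^{-1})_{V_+}\succ0. \tag{7}$$

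Let $D$ be diagonal, with entries $\delta>0$ on $V_+$ and $-1/\delta$ on $V_-$. Set

$$K=D^{-1}-A,\qquad K'=D^{-1}(A^{-1}-D)D^{-1}.$$

Their graphs are $G$ and $G'$. As $\delta\to0$, the $V_+$ block of $K$ is $\delta^{-1}I+O(1)$, and its Schur complement tends to $-A_{V_-}$. Likewise, the $V_-$ block of $A^{-1}-D$ is $\delta^{-1}I+O(1)$, and its Schur complement tends to $(A^{-1})_{V_+}$. By (7), $K\succ0$ and $K'\succ0$ for small $\delta$.

Finally, $K'=D^{-1}A^{-1}K$ and $K^{-1}-D=K^{-1}AD$. Their product is $I$, so $(K')^{-1}=K^{-1}-D$. Splitting $D=D_+-D_-$ into nonnegative diagonal matrices gives

$$K^{-1}+D_-=(K')^{-1}+D_+.$$

The zero-mean white Gaussian networks with covariances $K^{-1}$ and $(K')^{-1}$, measured with noise covariances $D_-$ and $D_+$, therefore produce the same law.

Lemma 1 and Theorem 1 give the value of $r(\mathcal L_d)$. For $d=1$, a single link gives the lower bound. ∎

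**Remark 2.** Since the laws agree, higher-order statistics cannot improve the bound. The example is also static. Hence $2d-1$ is the exact radius for Gaussian Markov random fields of degree at most $d$ under independent additive Gaussian noise.

## V. Localizing Spurious Links for Markov Random Fields

The spurious links in [1] follow the same pattern for LTI systems and Markov random fields. We now show that the best achievable localization is different when the variables take finitely many values.

### A. Background on Markov Random Fields

Let $y=(y_v)_{v\in V}$ have a strictly positive distribution $P$ on a finite product set. Its graph $G$ omits $i-j$ exactly when $y_i$ and $y_j$ are independent given the other variables. Equivalently, for all fixed values of the others, $P$ is a function of $y_i$ times a function of $y_j$.

By the Hammersley–Clifford theorem [12], $P$ is a product of positive factors, each depending only on a clique of $G$. In particular, the conditional law of a set of nodes given all others depends only on the neighbors of that set.

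**Definition 5 (The Class $\mathcal F_d$).** A model in $\mathcal F_d$ is such a distribution, with graph of degree at most $d$, together with a finite channel matrix $T_v=[\Pr(u_v\mid y_v)]$ at each node. The columns of $T_v$, indexed by $y_v$, are linearly independent. The channels act independently, and the data are the law $\mu=(\bigotimes_vT_v)P$.

The hidden alphabets are arbitrary and need not be known.

### B. Confining the Spurious Links

In Theorem 2, the $G'$-neighbors of node $1$ occupy the even levels and those of node $2d$ occupy the odd levels. Part (c) of the next lemma forbids such interleaving over finite alphabets.

**Lemma 3.** *Consider indistinguishable models in $\mathcal F_d$ with graphs $G$ and $G'$. Partition $V$ into possibly empty layers $\Lambda_0,\dots,\Lambda_L$ such that every link of $G$ lies within a layer or joins consecutive layers. Suppose $i\in\Lambda_0$ and $j\in\Lambda_L$ are linked in $G'$.*

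*Let $\mathcal I$ be the set of $k\in\{1,\dots,L-1\}$ for which $\Lambda_k$ contains no $G'$-neighbor of $i$. Define $\mathcal J$ in the same way for $j$. Then:*

*(a) $\mathcal I$ and $\mathcal J$ are disjoint;*

*(b) neither set contains two consecutive integers;*

*(c) there are no $k\in\mathcal I$ and $l\in\mathcal J$ with $k<l$.*

The proof is in the Appendix.

**Theorem 3.** *For every $d\ge1$, $r(\mathcal F_d)\le\lfloor(4d+1)/3\rfloor$.*

*Proof.* Take an indistinguishable pair, a link $i-j$ of $G'$, and an integer $1\le L\le\operatorname{dist}_G(i,j)$. For $k<L$, let $\Lambda_k$ be the set of nodes at $G$-distance $k$ from $i$. Put all remaining nodes in $\Lambda_L$.

By Lemma 3, every element of $\mathcal J$ is smaller than every element of $\mathcal I$. The set $\mathcal J\cup(\mathcal I+1)\subseteq\{1,\dots,L\}$ therefore has $|\mathcal I|+|\mathcal J|$ elements, no two consecutive. Hence $|\mathcal I|+|\mathcal J|\le\lceil L/2\rceil$.

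In $G'$, node $i$ is adjacent to $j$ and to a node in each interior layer outside $\mathcal I$. It thus has at least $L-|\mathcal I|$ neighbors. Likewise, $j$ has at least $L-|\mathcal J|$. Adding these bounds gives

$$2d\ge2L-\lceil L/2\rceil\ge(3L-1)/2.$$

So $L\le(4d+1)/3$, and Lemma 1 completes the proof. ∎

### C. A Matching Lower Bound

For $d\ge2$, write $d=3c-1+t$ with $c\ge1$ and $t\in\{0,1,2\}$. Consider the chain

$$\alpha_1-\beta_1-\cdots-\alpha_c-\beta_c-\gamma_1-\cdots-\gamma_t-\bar\beta_c-\bar\alpha_c-\cdots-\bar\beta_1-\bar\alpha_1. \tag{8}$$

It has an unbarred arm, a barred arm and $t$ middle nodes. Its length is $4c-1+t=\lfloor(4d+1)/3\rfloor$.

Define a second graph $G^\star$ on these nodes. All nodes $\alpha_k,\bar\alpha_k,\gamma_k$ form a clique. In addition, $\beta_k$ is joined to $\alpha_1,\dots,\alpha_k$, and $\bar\beta_k$ to $\bar\alpha_1,\dots,\bar\alpha_k$. The degree of $G^\star$ is $(2c+t-1)+c=d$.

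**Theorem 4.** *For every $d\ge2$ there are indistinguishable models in $\mathcal F_d$, with alphabets of size at most four, such that $G$ is the chain (8) and $G'$ links its two ends. Consequently, $r(\mathcal F_d)=\lfloor(4d+1)/3\rfloor$ for every $d\ge1$.*

*Proof.* All sums of bits are modulo 2. A *noise bit* equals 1 with probability $1/4$ and is drawn independently of everything drawn before it.

Let $x_1,\dots,x_c,\bar x_1,\dots,\bar x_{c-1}$ be independent uniform bits. In the sequence $x_c,w_1,\dots,w_t,\bar x_c$, obtain each term from the preceding one by adding a noise bit. Give each node its own noise bits $n,n',m$, and define the following variables, with the same rules on the barred arm.

| Node | $y$ | $y'$ | $u$ |
|---|---|---|---|
| $\alpha_1$ | $x_1+n$ | $x_1$ | $x_1+n$ |
| $\alpha_k$, $k\ge2$ | $(x_{k-1}+n,\ x_k+n')$ | $(x_{k-1}+m,\ x_k+m)$ | $(x_{k-1}+n+m,\ x_k+n'+m)$ |
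| $\beta_k$ | $x_k$ | $x_k+m$ | $x_k+m$ |
| $\gamma_k$ | $w_k$ | $w_k+m$ | $w_k+m$ |

The vector $u$ arises from $y$ by adding the bits $m$, which are independent of $y$. It also arises from $y'$ by adding the bits $n,n'$, which are independent of $y'$. Each channel is a product of matrices $\frac34I+\frac14\Pi$ with $\Pi$ a permutation matrix, so it is invertible. The two models thus have the same data.

The law of $y$ is a product of positive factors on the links of (8), none of rank one. Hence $G$ is the chain.

For $y'$, put $\sigma_1=y'_{\alpha_1}$, and for $k\ge2$ let $\sigma_k$ be the sum of the two bits of $y'_{\alpha_k}$. Then

$$x_k=\sigma_1+\cdots+\sigma_k. \tag{9}$$

The values of $y'$ on the unbarred arm therefore correspond bijectively to the bits $x_k$ and the bits $m_v$ used on that arm. For $v=\alpha_k$ or $\beta_k$, the bit $m_v$ is a function of $y'_v,y'_{\alpha_1},\dots,y'_{\alpha_k}$. The same holds on the barred arm. It follows that

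$$P'(y')\propto q(x_c,y'_\gamma,\bar x_c)\prod_v\nu(m_v), \tag{10}$$

where $\nu$ is the law of a noise bit, the product runs over the bits $m_v$ used on the arms, and $q$ is the law of $(x_c,y'_{\gamma_1},\dots,y'_{\gamma_t},\bar x_c)$. Every factor is positive and depends on a clique of $G^\star$. So $P'>0$, and $G'\subseteq G^\star$ has degree at most $d$.

For fixed $y'_\gamma$, the $2\times2$ matrix $q(\cdot,y'_\gamma,\cdot)$ is a product of invertible transition matrices and positive diagonal matrices. It therefore has rank two. Now fix all variables except $y'_{\alpha_1}$ and $y'_{\bar\alpha_1}$. By (9), flipping these flips $x_c$ and $\bar x_c$, respectively. The resulting table of (10) is that rank-two matrix, up to permuting and positively scaling its rows and columns. Hence $\alpha_1-\bar\alpha_1$ is a link of $G'$.

Lemma 1 and Theorem 3 give the value of $r(\mathcal F_d)$. The case $d=1$ again follows from a single link. ∎

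## VI. Networks Whose Graph Is the Moral Graph

The networks in Theorem 2 can be written as DIMs by Cholesky factorization, but their moral graphs may then be larger than $G$ and $G'$. We show that a lower bound linear in $d$ remains when such cancellations are excluded.

**Theorem 5.** *Let $\mathcal D_d\subset\mathcal L_d$ consist of the models whose network is an acyclic DIM with $G=G^M$. For every $d\ge2$,*

$$\lfloor(4d+1)/3\rfloor\le r(\mathcal D_d)\le2d-1.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, all processes are white in time, and the terms $\alpha$-node and $\beta$-node refer to both arms.

Let $y$ consist of the successive partial sums of independent standard Gaussians along the chain (8). This is an acyclic DIM whose graph and moral graph are the chain. At an $\alpha$-node, let $y'_v$ be the conditional mean of $y_v$ given all other nodes. At every other node, let $y'_v=y_v+n_v$, with independent standard Gaussians $n_v$.

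Let $u_v=y_v$ at the $\alpha$-nodes and $u_v=y'_v$ elsewhere. This is a noisy measurement of $y$. The $\alpha$-nodes are pairwise nonadjacent, so their residuals $y_v-y'_v$ are independent of one another and of $y'$. Hence $u$ is also a noisy measurement of $y'$.

Write $x_k=y_{\beta_k}$, $\bar x_k=y_{\bar\beta_k}$ and $x_0=0$. Then $y'_{\alpha_k}=(x_{k-1}+x_k)/a_k$ for constants $a_k>0$, so

$$x_k=\sum_{l\le k}(-1)^{k-l}a_l\,y'_{\alpha_l}, \tag{11}$$

and similarly on the barred arm. Thus $y'$ is nondegenerate. It can be generated by ordering the $\alpha$- and $\gamma$-nodes arbitrarily, regressing each on its predecessors, and then attaching the $\beta$-nodes through (11). This is an acyclic DIM whose moral graph is contained in $G^\star$.

It remains to show that $G'=G^\star$. The inverse covariance of $(y,y'_\gamma)$ has a tree as its graph, with negative entries on the links. Eliminate $y$ at the $\alpha$- and $\gamma$-nodes, one variable at a time. Each step subtracts positive numbers from the entries between neighbors of the eliminated variable. The resulting inverse covariance $Q$ of $(x,\bar x,y'_\gamma)$ is therefore negative between consecutive $\beta$-nodes of an arm, and between any two of $\beta_c,\bar\beta_c,\gamma_1,\dots,\gamma_t$. Its other off-diagonal entries vanish.

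The quadratic form of the density of $y'$ is that of $Q$ plus $\sum_k[(y'_{\beta_k}-x_k)^2+(y'_{\bar\beta_k}-\bar x_k)^2]$, with (11) substituted. All contributions to the coefficient of $y'_{\alpha_l}y'_{\alpha_m}$ have sign $(-1)^{l+m}$, and the one from $x_c^2$ is nonzero. The barred arm is the same. Every other link of $G^\star$ receives exactly one nonzero contribution.

Hence $G'=G^\star$, which is then also the moral graph. It links the ends of (8), so Lemma 1 applies. ∎

## VII. Conclusion

A degree bound keeps spurious links local even when every data stream is corrupt, provided the corruption is nondegenerate. The optimal radius is $2d-1$ for the LTI class $\mathcal L_d$ and $\lfloor(4d+1)/3\rfloor$ for the finite-alphabet class $\mathcal F_d$. These are also the best factors within which hop distances can be identified.

Two questions remain. One is to close the gap in Theorem 5. The other is to find the record length needed to attain these radii, since our results assume exact statistics.

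## Appendix: Proof of Lemma 3

Let the two models be $(P,T)$ and $(P',T')$. Choose left inverses $T_v^+$ and $(T'_v)^+$, and put

$$R_v=(T'_v)^+T_v,\qquad\tilde R_v=T_v^+T'_v.$$

In this appendix, $R_S$ and $\tilde R_S$ apply these matrices at the nodes of $S$ and leave the other coordinates unchanged. Equality of the data gives $P'=R_VP$ and $P=\tilde R_VP'$.

For $\Lambda\subset V$, define an array $M$ by applying $T_v^+$ to $\mu$ on $\Lambda$ and $(T'_v)^+$ outside $\Lambda$. Then

$$M=R_{V\setminus\Lambda}P=\tilde R_\Lambda P',\qquad P'=R_\Lambda M,\qquad P=\tilde R_{V\setminus\Lambda}M. \tag{12}$$

Write its entries as $M(x,\lambda)$, where $\lambda$ is a value of $y$ on $\Lambda$ and $x$ is a value of $y'$ outside $\Lambda$. The entries may have either sign. Since $P$ and $P'$ are positive, the last two identities in (12) imply the following.

**Fact 1.** For each $x$, some $\lambda$ has $M(x,\lambda)\ne0$. For each $\lambda$, some $x$ has $M(x,\lambda)\ne0$.

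Now take $\Lambda=\Lambda_k\cup\Lambda_l$ with $1\le k\le l\le L-1$. Let $A$, $C$ and $B$ be the unions of the layers before $k$, strictly between $k$ and $l$, and after $l$. Thus $i\in A$ and $j\in B$. Group the clique factors of $P$ into those meeting $A$, those meeting $B$, and the rest. Applying $R_{V\setminus\Lambda}$ gives

$$M=F(x_A,\lambda_k)\,\Omega(\lambda_k,x_C,\lambda_l)\,\Gamma(\lambda_l,x_B). \tag{13}$$

The function $F$ does not depend on the choice of $l$, and $\Gamma$ does not depend on the choice of $k$. If $l\le k+1$, then $C$ is empty and $\Omega>0$.

Suppose that a set $U$ outside $\Lambda$ has no $G'$-neighbor in $\Lambda$. Its conditional law $\kappa_U>0$ under $P'$, given all other nodes, does not involve $\Lambda$. It can therefore be taken outside $\tilde R_\Lambda$ in (12), which gives

$$M(x,\lambda)=\kappa_U(x)\,h(x,\lambda),\qquad\text{with }h\text{ independent of }x_U. \tag{14}$$

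**Part (a).** Suppose $k\in\mathcal I\cap\mathcal J$. Take $l=k$ and $U=\{i,j\}$. Fix all coordinates of $x$ outside $U$. By Fact 1, some $\lambda$ has $h\ne0$. Equations (13) and (14) then express $\kappa_U$ as a function of $x_i$ times a function of $x_j$. The fixed coordinates were arbitrary, so $i-j$ is not in $G'$. This is a contradiction.

**Part (b).** Suppose $k,k+1\in\mathcal I$. Take $l=k+1$ and $U=\{i\}$, and fix $x_{A\setminus\{i\}}$. By Fact 1, there is a $\lambda_k$ for which $x_i\mapsto F(x_A,\lambda_k)$ is a nonzero vector. Also, for every $x_B$ there is a $\lambda_l$ with $\Gamma(\lambda_l,x_B)\ne0$.

Since $\Omega>0$, equations (13) and (14) show that $x_i\mapsto\kappa_U(x)$ is proportional to this same vector for every $x_B$. It is a probability vector, so it does not depend on $x_B$. This contradicts the link $i-j$. The argument for $\mathcal J$ is symmetric.

**Part (c).** Suppose $k\in\mathcal I$, $l\in\mathcal J$ and $k<l$. We first need one more fact.

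**Fact 2.** Whether $F(x_A,\lambda_k)$ vanishes does not depend on $x_i$. Whether $\Gamma(\lambda_l,x_B)$ vanishes does not depend on $x_j$.

To see this, use (13) and (14) for the single layer $\Lambda_k$, with $U=\{i\}$. Given $\lambda_k$, Fact 1 supplies values on the later layers for which the last two factors of (13) are nonzero. Hence $x_i\mapsto F(x_A,\lambda_k)$ is a scalar multiple of a strictly positive vector. The claim for $\Gamma$ follows in the same way from the layer $\Lambda_l$.

Return to $\Lambda=\Lambda_k\cup\Lambda_l$, and fix all coordinates outside $\Lambda\cup\{i,j\}$. For $x_i=\xi$ and $x_j=\eta$, regard $P'$ and $M$ as matrices $X_{\xi\eta}$ and $M_{\xi\eta}$. Their rows correspond to values on $\Lambda_k$ and their columns to values on $\Lambda_l$. By (12),

$$X_{\xi\eta}=R_{\Lambda_k}M_{\xi\eta}R_{\Lambda_l}^T,\qquad M_{\xi\eta}=\tilde R_{\Lambda_k}X_{\xi\eta}\tilde R_{\Lambda_l}^T. \tag{15}$$

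In particular, the two matrices have equal rank.

A clique of $G'$ containing $i$ avoids $\Lambda_k$, and one containing $j$ avoids $\Lambda_l$. Group the factors of $P'$ according to whether they involve both of these nodes, only $j$, neither, or only $i$. This gives

$$X_{\xi\eta}=\psi(\xi,\eta)\,E_\eta\,X_0\,E'_\xi, \tag{16}$$

where $\psi>0$ is a scalar, $X_0$ has positive entries, and $E_\eta,E'_\xi$ are positive diagonal matrices. All $X_{\xi\eta}$ and $M_{\xi\eta}$ thus have the same rank $\rho=\operatorname{rank}X_0\ge1$.

On the other hand, (13) reads $M_{\xi\eta}=F_\xi\Omega\Gamma_\eta$ with $F_\xi$ and $\Gamma_\eta$ diagonal. By Fact 2, the positions of their zero diagonal entries are fixed. Set the corresponding rows and columns of $\Omega$ to zero, and call the result $\Omega_0$. Then $M_{\xi\eta}=F_\xi\Omega_0\Gamma_\eta$, and every nonzero row and column of $\Omega_0$ is scaled by a nonzero number. So $\Omega_0$ has rank $\rho$.

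Write $\Omega_0=U_1U_2^T$, where $U_1$ and $U_2$ have $\rho$ columns. By (15),

$$X_{\xi\eta}=(R_{\Lambda_k}F_\xi U_1)(R_{\Lambda_l}\Gamma_\eta U_2)^T. \tag{17}$$

Choose a nonsingular $\rho\times\rho$ submatrix of $X_0$, and compute the corresponding minor of $X_{\xi\eta}$ in two ways. By (16), it is $\psi(\xi,\eta)^\rho$ times a nowhere zero function of $\xi$ and a nowhere zero function of $\eta$. By (17), it is a product of two $\rho\times\rho$ determinants, one depending only on $\xi$ and the other only on $\eta$. Hence $\psi^\rho=p(\xi)q(\eta)$ for some functions $p$ and $q$. Since $\psi>0$,

$$\psi(\xi,\eta)=|p(\xi)|^{1/\rho}\,|q(\eta)|^{1/\rho}.$$

By (16), every entry of $X_{\xi\eta}$ is now a function of $\xi$ times a function of $\eta$. The fixed coordinates were arbitrary, so $i-j$ is not a link of $G'$. This contradiction completes the proof. ∎
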